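# Learning Probabilistic Automata When One Answer Is Incomplete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tzeng showed that probabilistic automata on a given state set can be learned in polynomial time from an oracle that returns exact state distributions. He also stated that the associated consistency problem is NP-complete. We study both problems when entries of a single answer are erased. One erased entry is harmless, while two make consistency NP-complete and learning NP-hard. The possible values of $k$ erased entries can form any closed subset of the probability simplex that is semialgebraic over $\mathbb Q$. With one whole answer missing, consistency is $\exists\mathbb R$-complete for real probabilities and equivalent to Hilbert's tenth problem over $\mathbb Q$ for rational probabilities. Given a theorem in a recent preprint of Sun, the rational problem is undecidable with 29 erased entries. Our lower bounds use one input symbol and $n$-state targets whose transition matrix has rank $n-1$. Targets with nonsingular transition matrices remain learnable in polynomial time when polynomially many answers are missing.

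**Keywords.** Query learning, probabilistic automaton, omitted answers, existential theory of the reals, Hilbert's tenth problem.

## 1. Introduction

A query learner depends on its teacher, and one would like to know how much of the teacher's help can be withdrawn. For deterministic finite automata the answer is reassuring. Angluin, Kriķis, Sloan and Turán (1997) showed that learning with membership and equivalence queries remains polynomial when an adversary spoils polynomially many membership answers. We ask the corresponding question for probabilistic automata (PAs).

Tzeng (1992) introduced the SD oracle, which reports the probability of each state after a given input string. His learner collects answers until they span all reachable distributions, and then finds transition matrices by linear programming. The same linear program decides whether a table of distributions indexed by a prefix-closed set of strings comes from a PA. For arbitrary tables, his Theorem 2.11 states that this consistency problem is NP-complete. The proof establishes hardness, using tables from which unboundedly many prefixes are absent. It does not address membership in NP.¹

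For an example of the smallest possible gap, take a one-symbol alphabet. We are shown the distributions $p_1,\dots,p_n$ of an $n$-state chain at times $1,\dots,n$. Continuing this sequence forward is linear algebra. We show that deciding whether it can be continued one step backward is as hard as solving arbitrary systems of polynomial equations. The same holds for a gap at any other fixed time. Table 1 summarizes our results on consistency.

*Table 1.* Consistency of a prefix-closed table with erased entries. All lower bounds hold for one input symbol, with all erasures in one answer.

| Erased | Real probabilities | Rational probabilities |
|---|---|---|
| at most 1 entry | polynomial time | polynomial time |
| at most 2 entries | NP-complete | NP-complete |
| at most $e$ entries, $e\ge2$ fixed | NP-complete | undecidable for $e\ge29$, given Sun (2026) |
| one whole answer | $\exists\mathbb R$-complete | equivalent to Hilbert's tenth problem over $\mathbb Q$ |

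The last row is a special case of Tzeng's problem. Thus the real version of his problem belongs to NP only if $\mathrm{NP}=\exists\mathbb R$. Under his own convention that probabilities are rational, the recently announced solution of Hilbert's tenth problem over $\mathbb Q$ (OpenAI, 2026; Bhargava & Burungale, 2026; Sun, 2026) makes the problem undecidable. Only Corollary 2.8 and Theorem 3.4 depend on these preprints.

For learning we obtain two sharp thresholds. One erased entry can be tolerated and two cannot, unless $\mathrm P=\mathrm{NP}$. Transition matrices of rank $n$ allow polynomially many missing answers, whereas rank $n-1$ already gives hardness with two erased entries. Even when the other answers determine the two entries, no polynomial-time algorithm can improve by a constant on the error of guessing $1/2$, unless $\mathrm{NP}=\mathrm{RP}$.

Several related fitting problems are known to be hard. The closest result is due to Zhao (2026), who proved $\exists\mathbb R$-completeness of fitting a PA with a bounded number of states to accepting probabilities, using five symbols and several initial distributions. Kiefer, Marušić and Worrell (2017) proved that the corresponding problem for multiplicity automata over $\mathbb Q$ is equivalent to the existential theory of $\mathbb Q$. Shitov (2016) proved a universality theorem for nonnegative matrix factorization, and Bausch and Cubitt (2016) proved that the existence of a stochastic square root is NP-hard to decide. Each of these problems hides an unbounded number of intermediate vectors. Our instances hide one vector, and in several cases only a constant number of its entries.

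## 2. Fitting probabilistic automata to incomplete answers

### 2.1. Definitions

Vectors are rows, and we identify a state with its unit vector. We write $\Delta_k$ for the set of nonnegative vectors in $\mathbb R^k$ with sum 1. Such vectors, and matrices whose rows are such vectors, are called *stochastic*. The empty string is $\lambda$. Rational numbers are written in binary, and time is counted in bit operations.

**Definition 2.1** *A PA $U=(Q,\Sigma,M,\rho,F)$ has a state set $Q$, an alphabet $\Sigma$, a stochastic matrix $M(\sigma)$ for each $\sigma\in\Sigma$, a stochastic initial vector $\rho$, and a set $F\subseteq Q$. For $x=\sigma_1\cdots\sigma_t$, let $M(x)=M(\sigma_1)\cdots M(\sigma_t)$ and $P_U(x)=\rho M(x)$. The accepting probability of $x$ is the mass of $P_U(x)$ on $F$. Entries are real numbers, and $U$ is* rational *if they all lie in $\mathbb Q$. Two PAs $U,U'$ are* state-distribution equivalent *if $P_U=P_{U'}$.*

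**Definition 2.2** *A* transcript *assigns an* answer *to each string of a finite prefix-closed set. An answer is a vector indexed by $Q$, each entry of which is either a rational number or* erased. *An answer is* missing *if all its entries are erased. A PA $U$ on $Q$ is* consistent *with the transcript if $P_U$ agrees with every entry that is not erased. The values that $P_U$ then gives to the erased entries form a* completion.

The *real consistency problem* asks whether a given transcript has a consistent PA. The *rational consistency problem* asks whether it has a consistent rational PA. Tzeng's instances correspond to the transcripts in which each answer is either complete or missing.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations over $\mathbb R$. Hilbert's tenth problem over $\mathbb Q$ asks whether a given integer polynomial has a rational zero.

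**Definition 2.3** *A* mixed system *has unknowns $\xi\in\Delta_k$ and $z\in[-1,1]^m$. It is a finite list of constraints $E=0$ or $E\ge0$, where each $E$ is a polynomial with rational coefficients, of total degree at most 1 in $z$ and of any degree in $\xi$. Monomials are written out as products, and zero coefficients are allowed.*

### 2.2. Complexity of the consistency problem

All our lower bounds come from the following theorem, which is proved in Section 2.3. Throughout, $\tau\ge0$ is an arbitrary fixed integer that specifies the position of the incomplete answer.

**Theorem 2.4** *From a mixed system $B$ one can construct in polynomial time a set $Q$ of $n>\tau$ states, including $s_1,\dots,s_k$, and a description of rational stochastic vectors $p_t$ for all $t\ne\tau$, with the following properties.*

*(a) For each solution $(\xi,z)$ of $B$ there is a PA $U$ on $Q$ over $\{0\}$, with a transition matrix of rank $n-1$, such that*
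$$P_U(0^\tau)=\sum_i\xi_is_i,\qquad P_U(0^t)=p_t\quad(t\ne\tau).\tag{1}$$
*If the solution is rational, then $U$ is rational and can be computed from $B$ and the solution in polynomial time.*

*(b) If a PA $U$ on $Q$ has $P_U(0^t)=p_t$ for all $t\le n$ other than $\tau$, then (1) holds for some solution $(\xi,z)$ of $B$. If $U$ is rational, such a solution is rational and can be read from $U$ in polynomial time.*

*(c) Each $p_t$ can be computed in time polynomial in $t$ and the size of $B$. The number $n$ does not depend on the values of the coefficients of $B$.*

Let $T(B)$ be the following transcript on $\lambda,0,\dots,0^n$. For $t\ne\tau$ the answer to $0^t$ is $p_t$. In the answer to $0^\tau$, the entries at $s_1,\dots,s_k$ are erased and all other entries are zero. By (b), erasing these zeros as well does not change the set of consistent PAs. We may therefore regard $T(B)$ as having either $k$ erased entries or one missing answer.

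We first determine how ambiguous one answer can be. A set is *semialgebraic over $\mathbb Q$* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients.

**Theorem 2.5** *A set $S\subseteq\Delta_k$ is the set of completions of some transcript if and only if it is closed and semialgebraic over $\mathbb Q$. In that case the transcript can be chosen over one symbol, with all erasures in the answer to $0^\tau$.*

**Proof:** The pairs $(\rho,M)$ consistent with a transcript form a compact set that is semialgebraic over $\mathbb Q$. The completions are its image under a polynomial map with integer coefficients. Necessity follows from compactness and the Tarski–Seidenberg theorem.

For sufficiency we use the finiteness theorem of real algebra (Prestel & Delzell, 2001, Section 2.4). It says that a closed set that is semialgebraic over $\mathbb Q$ is a finite union of finite intersections
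$$S=\bigcup_a\bigcap_b\{\xi:E_{ab}(\xi)\ge0\},\qquad E_{ab}\in\mathbb Q[\xi].$$
Let $B$ consist of the constraints $z_a\ge0$, $\sum_az_a=1$ and $z_aE_{ab}(\xi)\ge0$. A vector $\xi$ extends to a solution exactly when $\xi\in S$. Hence the completions of $T(B)$ form $S$. □

Two examples show why guessing a consistent PA does not place the problem in NP. For $k=2$, the equation $2\xi_1^2=1$ gives a transcript that has a consistent PA but no rational one. For general $k\ge2$, consider
$$k\xi_1=\tfrac12,\qquad k\xi_{i+1}=(k\xi_i)^2\quad(1\le i\le k-2).$$
The transcript has size polynomial in $k$ and has a consistent rational PA. Its only completion contains $2^{-2^{k-2}}/k$, so every such PA needs exponentially many bits.

**Theorem 2.6** *The real consistency problem is $\exists\mathbb R$-complete, even for one-symbol transcripts with one missing answer and no other erasures.*

**Proof:** Introduce unknowns for $\rho$, the matrices $M(\sigma)$, and the erased entries. Write $\eta$ for the erased entries and $T_\eta(x)$ for the answer to $x$ with these entries filled in. Consistency means that $\rho$ and the matrices are stochastic and that
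$$\rho=T_\eta(\lambda),\qquad T_\eta(x)M(\sigma)=T_\eta(x\sigma)\tag{2}$$
for each string $x\sigma$ of the transcript. This proves membership.

It is $\exists\mathbb R$-complete to decide whether equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ have a common solution in $[1/2,2]^\nu$ (Abrahamsen, Adamaszek & Miltzow, 2018). Take $k=\nu+1$ and substitute $x_i=2\nu\xi_i$ in the equations and the bounds. The coordinate $\xi_k$ absorbs the remaining mass. This gives an equivalent mixed system $B$, and we output $T(B)$. □

**Theorem 2.7** *The rational consistency problem and Hilbert's tenth problem over $\mathbb Q$ are equivalent under computable many-one reductions. A polynomial in $\nu$ unknowns can be reduced to a one-symbol transcript with $\nu+2$ erased entries in one answer, or to one with a single missing answer.*

**Proof:** A rational number is nonnegative exactly when it is a sum of four rational squares. Thus (2) and the stochasticity conditions can be expressed by polynomial equations over $\mathbb Q$. Summing their squares gives a single equation.

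For the converse we must move all rational zeros into a compact set without creating rational zeros at infinity. We use a variant of an idea of R. Robinson (see Poonen, 2009, Remark 1.2). Let $H\in\mathbb Z[x_1,\dots,x_\nu]$ have degree at most $d$, and let $\widetilde H(y,y_0)=y_0^dH(y/y_0)$ be its homogenization. Take $k=\nu+2$ and put
$$y_i=2(\nu+1)\xi_i-1\qquad(1\le i\le\nu+1).$$
Every rational point of $[-1,1]^{\nu+1}$ arises in this way from a rational $\xi\in\Delta_k$. Let $B$ be the single equation
$$\widetilde H(y_1,\dots,y_\nu,\;2y_{\nu+1}^2-1)=0.$$

In a rational solution, $y_0=2y_{\nu+1}^2-1$ is nonzero, so $(y_1/y_0,\dots,y_\nu/y_0)$ is a rational zero of $H$. Conversely, let $x$ be a rational zero of $H$. Choose a rational $y_{\nu+1}\in[0,1]$ so close to $1/\sqrt2$ that $|y_0x_i|\le1$ for all $i$, and set $y_i=y_0x_i$. This gives a rational solution of $B$. Now apply Theorem 2.4. □

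The following statements appear in preprints that followed OpenAI (2026).

- **(H1)** No algorithm decides whether an integer polynomial in 27 unknowns has a rational zero (Sun, 2026).
- **(H2)** The set $\mathbb Z$ is a projection of the set of rational solutions of a finite system of polynomial equations over $\mathbb Q$ (Bhargava & Burungale, 2026).

**Corollary 2.8** *Given (H1), rational consistency is undecidable for one-symbol transcripts with 29 erased entries. Given (H2), it is undecidable for one-symbol transcripts with one missing answer and some fixed number of states.*

**Proof:** The first claim is immediate. For the second, the Davis–Putnam–Robinson–Matiyasevich theorem says that every recursively enumerable set is Diophantine over $\mathbb Z$ (Matiyasevich, 1993). Together with (H2), it gives a fixed polynomial $H(a,x)$ for which the existence of a rational zero $x$ is undecidable as $a$ ranges over the natural numbers. In the preceding reduction only the coefficients of $B$ depend on $a$. By Theorem 2.4(c), the number of states is fixed. □

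We turn to two erased entries. One quadratic term suffices to make linear programming NP-hard (Pardalos & Vavasis, 1991; Matsui, 1996). The next lemma adapts Matsui's positional encoding so that the squared quantity also reveals a bit of the solution.

**Lemma 2.9** *Fix a rational $\varepsilon\in(0,1/3)$. From a CNF formula $\varphi$ in variables $b_1,\dots,b_\nu$ one can compute in polynomial time a mixed system $B_\varphi$ with $k=2$ whose solutions correspond bijectively to the satisfying assignments. Each solution contains its assignment, is rational of polynomial bit length, and satisfies $|\xi_1-b_1|\le\varepsilon$.*

**Proof:** The unknowns in $z$ are $a_i,b_i,c_i\in[0,1]$ for $1\le i\le\nu$. Write $a_0=\xi_1$. Represent the literals by $b_i$ and $1-b_i$, and require the literals of each clause to sum to at least 1. Also require
$$a_\nu=0,\qquad a_{i-1}=(1-\varepsilon)b_i+\varepsilon a_i,\qquad c_i\ge a_i+b_i-1,$$
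$$\xi_1^2=(1-\varepsilon)\sum_{i=1}^\nu\varepsilon^{2i-2}\bigl[(1-\varepsilon)b_i+2\varepsilon c_i\bigr].\tag{3}$$
Squaring the recurrence and telescoping gives
$$\xi_1^2=(1-\varepsilon)\sum_{i=1}^\nu\varepsilon^{2i-2}\bigl[(1-\varepsilon)b_i^2+2\varepsilon a_ib_i\bigr].$$
So, in the presence of the other constraints, (3) is equivalent to
$$\sum_{i=1}^\nu\varepsilon^{2i-2}\bigl[(1-\varepsilon)b_i(1-b_i)+2\varepsilon(c_i-a_ib_i)\bigr]=0.$$
We have $c_i\ge b_ic_i\ge b_i(a_i+b_i-1)$. Hence the $i$th bracket is at least $(1-3\varepsilon)b_i(1-b_i)$, which is nonnegative. The sum therefore vanishes exactly when $b_i\in\{0,1\}$ and $c_i=a_ib_i$ for all $i$.

Conversely, a satisfying assignment determines the $a_i\in[0,1]$ through the recurrence, and $c_i=a_ib_i$ then meets all constraints. These numbers have polynomial bit length. Finally, $|\xi_1-b_1|=\varepsilon|a_1-b_1|\le\varepsilon$. □

**Theorem 2.10** *With at most one erased entry, both consistency problems are solvable in polynomial time. With at most $e$ erased entries, the real problem is NP-complete for every fixed $e\ge2$, and the rational problem is NP-complete for $e=2$. Hardness holds over one symbol.*

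**Proof:** A single erased entry is determined because each answer sums to 1. Then (2) and the stochasticity conditions form a linear program with rational coefficients. Hardness for $e\ge2$ follows from the transcripts $T(B_\varphi)$.

For membership, write (2) and the stochasticity conditions as
$$A(\eta)\mu=b(\eta),\qquad\mu\ge0.$$
Here the column $\mu$ lists the entries of $\rho$ and $M$, and $A$ and $b$ are affine in $\eta$. If this system is feasible for some $\eta$, it has a basic feasible solution. That solution is supported on the columns of a nonsingular square submatrix of $A(\eta)$.

Guess this submatrix. By Cramer's rule, the conditions that it is nonsingular and that its solution satisfies the whole system are sign conditions on polynomially many polynomials in $\eta$, of polynomial degree. For fixed $e$ these polynomials can be computed in polynomial time by interpolation. Satisfiability of sign conditions in a fixed number of real variables is decidable in polynomial time (Renegar, 1992). So the real problem is in NP.

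For the rational problem with $e=2$, the requirement that answers sum to 1 leaves at most one free parameter. Suppose a rational value satisfies the sign conditions of some submatrix. Either it is a root of one of the nonzero polynomials, or it lies in an open interval between roots (possibly unbounded) on which all signs are constant. In the first case the rational root theorem bounds its bit length by a polynomial. In the second case the standard bounds on the size and separation of roots give a rational point of polynomial bit length in that interval. We guess such a value and solve the linear program. □

### 2.3. Encoding a system in one answer

We now prove Theorem 2.4.

#### 2.3.1. Overview

The unknowns $z$ are stored in the rows of certain *working states*. We specify mixtures of these states, called *tests*, whose images do not depend on $z$. Prescribing these images forces the working rows to have the intended form. This use of prescribed sums and forced zeros is in the spirit of De Loera and Onn (2006).

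A one-symbol automaton has only one trajectory, so all tests must be enforced by it. We choose the other rows so that the trajectory spans a space containing every test and still reveals nothing about $z$. This resembles the use of feedback to obtain a cyclic vector in control theory (Heymann, 1968), except that our rows must also be stochastic.

The missing answer holds $\xi$. The single step out of that answer multiplies $\xi$ by the working rows and checks the equations.

#### 2.3.2. The construction

**Normal form.** Each monomial of $B$ is a product of coordinates of $\xi$ and at most one coordinate of $z$. Build it one factor at a time, using new unknowns and equations $z'=\xi_iz''$, where $z''$ is an earlier unknown or 1. The original constraints become affine in $z$.

Replace each inequality $E\ge0$ by $E=K(1+z')$, where $z'$ is new and $K$ exceeds the sum of the absolute values of the coefficients of $E$. Add $k$ more unknowns that copy $\xi$, and number them and their equations first. Finally, multiply every term that contains no coordinate of $\xi$ by $\sum_i\xi_i=1$.

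Every solution extends uniquely to the new unknowns, with values in $[-1,1]$ given by rational polynomials. After dividing by a common positive integer $K'$, we may thus assume that $B$ has the form
$$\sum_{i=1}^k\xi_i\ell_{ij}(z)=0\qquad(1\le j\le r),\tag{4}$$
where each $\ell_{ij}$ is affine and maps $[-1,1]^m$ into $[-1,1]$. Moreover $r\ge k$, and the copying equations give
$$\ell_{ij}(z)=(z_j-[i=j])/K'\qquad(1\le j\le k),\tag{5}$$
where $[i=j]$ is 1 if $i=j$ and 0 otherwise.

**States.** There are *ports* $o_0,o_1,\dots,o_r,g$ and a *flag* $f$. The set $R$ of working states consists of $s_1,\dots,s_k$ and the members of the *quartets* in Table 2. Each quartet has two positive and two negative members. We write $x_h^+$ for one fixed positive member of $x_h$ and $x_h^-$ for one fixed negative member, and likewise for the other quartets.

*Table 2.* The quartets, for $1\le h\le m$, $1\le i\le k$ and $1\le j\le r$.

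| Quartet | Ordered pair of ports | Value |
|---|---|---|
| $x_h$ | $(o_0,g)$ | $z_h$ |
| $y_{ij}$ | $(o_j,o_0)$ | $\ell_{ij}(z)$ |
| $w_{ij}$ | $(g,o_j)$ | $\ell_{ij}(z)$ |

Every member $q$ of a quartet has its own *shadow* state $q'$. The ports, shadows and flag form the set $C$ of *output states*. Put $Q_0=R\cup C$ and $n_0=|Q_0|$. Let $Q=Q_0\cup\{d_0,\dots,d_{\tau-1}\}$, so that $n=n_0+\tau$. Vectors on subsets of $Q$ are padded with zeros when necessary.

**Working rows.** For ports $a,b$ and $\gamma\in[-1,1]$, define a vector of mass $1/2$ by
$$\langle a,b;\gamma\rangle=\frac{1+\gamma}4\,a+\frac{1-\gamma}4\,b.$$
For $z\in[-1,1]^m$, let $X(z)$ be the following stochastic $R\times C$ matrix. If $q$ is a member with sign $\pm$ of a quartet with ports $(a,b)$ and value $\gamma$, then
$$qX(z)=\tfrac12q'+\langle a,b;\pm\gamma\rangle.$$
The remaining rows are
$$s_iX(z)=\tfrac12f+\frac1r\sum_{j=1}^r\langle o_j,g;\ell_{ij}(z)\rangle.$$
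Put $u=\tfrac12f+\frac1r\sum_{j=1}^r\langle o_j,g;0\rangle$. For $\xi\in\Delta_k$ we have
$$\Bigl(\sum_i\xi_is_i\Bigr)X(z)=u+\frac1{4r}\sum_{j=1}^r\Bigl(\sum_i\xi_i\ell_{ij}(z)\Bigr)(o_j-g).\tag{6}$$
This vector equals $u$ exactly when $(\xi,z)$ solves (4).

**Tests.** The tests are the following nonnegative vectors in $\mathbb R^R$.

- **(T1)** The vector $q+\bar q$, for each positive member $q$ and each negative member $\bar q$ of the same quartet.
- **(T2)** The vector $y_{ij}^++w_{ij}^++\sum_{h\ge1}|\alpha_h|\,x_h^{\operatorname{sgn}\alpha_h}$, for each $i,j$, where $\ell_{ij}(z)=\alpha_0+\sum_{h\ge1}\alpha_hz_h$. Terms with $\alpha_h=0$ are omitted.
- **(T3)** The vector $s_i+\frac1r\sum_jw_{ij}^+$, for each $i$.

**Lemma 2.11** *A stochastic matrix $M$ on $Q$ or $Q_0$ satisfies $vM=vX(0)$ for all tests $v$ if and only if its working rows are $X(z)$ for some $z\in[-1,1]^m$.*

**Proof:** Suppose first that the members of each quartet have rows of the prescribed shape, with an arbitrary value for that quartet. Then each (T1) test has image $(q'+\bar q'+a+b)/2$.

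Let $z_h$, $\gamma$ and $\beta$ be the values of $x_h$, $y_{ij}$ and $w_{ij}$. Put $A=\sum_{h\ge1}|\alpha_h|$ and $\ell=\ell_{ij}(z)$. The image of the (T2) test has a constant shadow part, and its port part is
$$\frac{A+1-\alpha_0+\ell-\gamma}4\,o_0+\frac{2+\gamma-\beta}4\,o_j+\frac{A+1+\alpha_0+\beta-\ell}4\,g.\tag{7}$$
For $\gamma=\beta=\ell$ this does not depend on $z$. The image of a (T3) test under $X(z)$ is also constant, because $\langle o_j,g;\ell\rangle+\langle g,o_j;\ell\rangle=(o_j+g)/2$. Thus $vX(z)=vX(0)$ for every test $v$.

Conversely, suppose $M$ passes all tests. By (T1) and nonnegativity, the row of a positive member $q$ is supported on $\{q',\bar q',a,b\}$ for both choices of $\bar q$. It is therefore supported on $\{q',a,b\}$. The same argument applies to negative members.

The shadow coordinates of (T1) now give $M[q,q']=1/2$ for every member $q$. So its row is $q'/2+\langle a,b;\gamma_q\rangle$ for some $\gamma_q\in[-1,1]$. Coordinate $a$ gives $\gamma_q+\gamma_{\bar q}=0$ for all four pairs. Hence each quartet has the prescribed shape with some value.

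Define $z_h$ to be the value of $x_h$. Coordinates $o_0$ and $o_j$ of (7) force $\gamma=\beta=\ell_{ij}(z)$. Finally, (T3) determines the row of $s_i$ from the rows of the $w_{ij}^+$, and so that row is $s_iX(z)$. □

Let $V$ be the span of the tests. Choose a basis of $V$ among the tests, and scale its elements to stochastic vectors $v_1,\dots,v_D$. Put $u_0=u$ and $u_i=v_iX(0)$ for $1\le i\le D$.

**Lemma 2.12** *We have $V\cap\operatorname{span}(s_1,\dots,s_k)=\{0\}$. The vectors $u_0,\dots,u_D$ are linearly independent.*

**Proof:** For fixed $i$, define a linear functional on $\mathbb R^R$ as follows. It is 1 on $s_i$. For every $j$, it is $\pm1$ on the members of $y_{ij}$ with sign $\pm$, and $\mp1$ on the members of $w_{ij}$ with sign $\pm$. It is zero on all other states. This functional vanishes on every test, and on $\operatorname{span}(s_1,\dots,s_k)$ it extracts the coefficient of $s_i$. The first claim follows.

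Suppose $cu+vX(0)=0$ with $v\in V$. The shadow coordinates show that $v$ is zero on all quartet members. By the first claim $v=0$, and then $c=0$. □

Put $V'=\operatorname{span}(u_0,\dots,u_D)\subseteq\mathbb R^C$ and $W=V\oplus V'$. Since $s_1\notin W$, we have
$$\dim W=2D+1\le n_0-1.\tag{8}$$

**Output rows.** The next lemma supplies the remaining rows.

**Lemma 2.13** *One can compute in polynomial time a rational stochastic matrix $N$ on $Q_0$ such that:*

*(i) its working rows are $X(0)$;*

*(ii) each output row is zero at $f$ and positive at every other state of $Q_0$;*

*(iii) $WN\subseteq W$, and $u,uN,\dots,uN^{2D}$ is a basis of $W$.*

**Proof:** Add up all tests and the images under $X(0)$ of all (T1) tests, and normalize the sum. The result is a stochastic vector $\omega\in W$ that is zero at $f$ and positive elsewhere on $Q_0$.

Extend $u_0,\dots,u_D$ by unit vectors to a basis of $\mathbb R^C$. Let $G$ be the linear map that sends $u_i$ to $v_{i+1}$ for $i<D$, and sends every other basis vector to $v_1$. All these vectors have coordinate sum 1. Hence the rows of $G$ sum to 1, although they may have negative entries. They lie in $V$ and so vanish at $f$.

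Let $N_\delta$ have working rows $X(0)$, and give each output state $q$ the row $(1-\delta)\omega+\delta\,qG$. For every $\delta$, this matrix maps $W$ into $W$. For $\delta=1$, the vectors $u,uN_\delta,\dots,uN_\delta^{2D}$ are
$$u_0,\;v_1,\;u_1,\;v_2,\;\dots,\;v_D,\;u_D,$$
which form a basis of $W$. The determinant of $u,uN_\delta,\dots,uN_\delta^{2D}$ in this basis is therefore a nonzero polynomial in $\delta$. Its degree is at most $D(2D+1)\le n_0^2$.

From $\omega$ and $G$ compute a rational $\delta_0>0$ such that (ii) holds whenever $0<\delta\le\delta_0$. The determinant is nonzero for at least one of the values $\delta=\delta_0/i$ with $1\le i\le n_0^2+1$. Find such a value by trial and put $N=N_\delta$. □

The vectors in Theorem 2.4 are
$$p_t=d_t\quad(t<\tau),\qquad p_t=uN^{t-\tau-1}\quad(t>\tau).$$

#### 2.3.3. Correctness

**Proof of (b).** Let $M$ be the transition matrix of $U$ for the symbol 0. By (8), $\tau+2D+2\le n$. The hypothesis therefore gives
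$$(uN^i)M=uN^{i+1}\qquad(0\le i\le2D).$$
By Lemma 2.13, $M$ agrees with $N$ on $W$. Since $WN\subseteq W$, it follows that $P_U(0^t)=p_t$ for all $t>\tau$. Since $W$ contains all tests, Lemma 2.11 shows that the working rows of $M$ are $X(z)$ for some $z$.

The sum of $vX(0)$ over all tests $v$ belongs to $V'$ and is positive on every output state. Its image under $M$ equals its image under $N$, which vanishes at $f$. Hence no output row of $M$ puts mass on $f$. Among the rows indexed by $Q_0$, only those of $s_1,\dots,s_k$ put mass on $f$, and each of these puts exactly $1/2$.

Let $\pi=P_U(0^\tau)$, so that $\pi M=u$. If $\tau\ge1$, then $d_tM=d_{t+1}$ for $t<\tau-1$, and $d_{\tau-1}M=\pi$. Consequently
$$\pi[d_t]\le u[d_{t+1}]=0\quad(t<\tau-1),\qquad \pi[d_{\tau-1}]^2\le u[d_{\tau-1}]=0.$$
Thus $\pi$ is supported on $Q_0$, as is trivially the case when $\tau=0$.

Coordinate $f$ of $\pi M=u$ now gives $\sum_i\pi[s_i]=1$. So $\pi=\sum_i\xi_is_i$ for some $\xi\in\Delta_k$, and (6) shows that $(\xi,z)$ is a solution. The $\xi_i$ are entries of $\rho$ or of the row of $d_{\tau-1}$, and $z_h=4M[x_h^+,o_0]-1$. □

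**Proof of (a).** Let $(\xi,z)$ be a solution and put $\pi=\sum_i\xi_is_i$. Let $M_0$ be $N$ with its working rows replaced by $X(z)$. By Lemma 2.11, $M_0$ agrees with $N$ on $W$, and by (6), $\pi M_0=u$. We perturb the output rows to raise the rank while preserving these two facts.

The rows of $X(z)$ are linearly independent. Indeed, in a linear relation among them, the shadow coordinates eliminate the coefficients of the quartet members. Coordinate $f$ shows that the coefficients of the $s_i$ sum to zero. By (5), coordinate $o_j$ then eliminates the coefficient of $s_j$ for each $j\le k$.

Let $Y\subseteq\mathbb R^C$ be the row space of $X(z)$. It has dimension $|R|$. It contains $V'$, because $u=\pi X(z)$ and $u_i=v_iX(z)$. Lemma 2.13(iii) gives
$$V\subseteq W=\mathbb Ru+WN=V'+V'N\subseteq Y+V'N.\tag{9}$$

By Lemma 2.12, the sum $Y^*=Y\oplus V\oplus\mathbb R\pi$ is direct. Its codimension in $\mathbb R^{Q_0}$ is $c=|C|-D-1$, which is also the codimension of $V'$ in $\mathbb R^C$. Choose output states $q_1,\dots,q_c$ that form a basis of $\mathbb R^C$ modulo $V'$.

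Let $Z\subseteq\mathbb R^{Q_0}$ consist of the vectors whose coordinate sum and $f$-coordinate are both zero. On the rows of $X(z)$ this pair of functionals takes the values $(1,0)$ and $(1,1/2)$. Hence $Y+Z=\mathbb R^{Q_0}$, and we can choose $e_1,\dots,e_c\in Z$ that form a basis of $\mathbb R^{Q_0}$ modulo $Y^*$.

Let $J$ be the linear map that vanishes on $\mathbb R^R\oplus V'$ and sends $q_i$ to $e_i$. Put $M_\theta=M_0+\theta J$. The rows of $J$ lie in $Z$, and its working rows are zero. By Lemma 2.13(ii), $M_\theta$ is stochastic for all sufficiently small $\theta>0$. It agrees with $N$ on $W$ and sends $\pi$ to $u$.

Modulo $Y^*$, the determinant of $q_1M_\theta,\dots,q_cM_\theta$ in the basis $e_1,\dots,e_c$ is a monic polynomial of degree $c$ in $\theta$. Choose a small $\theta>0$ that is not a root. The row space of $M_\theta$ contains $Y+V'N$, and hence $Y+V$ by (9). It also contains every $q_iM_\theta$. Therefore the rows of $M_\theta$ together with $\pi$ span $\mathbb R^{Q_0}$.

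If $\tau=0$, take $\rho=\pi$ and transition matrix $M_\theta$. Its rank is at least $n-1$. It is singular because it maps $W\oplus\mathbb R\pi$ into $W$.

If $\tau\ge1$, take $\rho=d_0$ and add the rows $d_t\mapsto d_{t+1}$ for $t<\tau-1$ and $d_{\tau-1}\mapsto\pi$. The row space is then $\mathbb R^{Q\setminus\{d_0\}}$. In both cases the rank is $n-1$ and (1) holds. □

#### 2.3.4. Complexity

After normalization the number of states is
$$n=\tau+k+r+3+8(m+2kr),$$
which is polynomial in the size of $B$ and independent of its coefficients. The matrix $N$ is found in polynomial time, and $p_t$ requires at most $t$ multiplications by $N$. This proves (c).

For a rational solution, all choices in (a) can be made by rational linear algebra. The $e_i$ can be taken among differences of unit vectors. The number $\theta$ can be taken among $\theta_0,\theta_0/2,\dots,\theta_0/(c+1)$, where the rational $\theta_0>0$ is computed from $M_0$ and $J$ to preserve nonnegativity. This takes polynomial time and completes the proof of Theorem 2.4.

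#### 2.3.5. Remark

The lower bounds for consistency hold over every larger alphabet, since a transcript need not mention the other symbols. The lower bounds of the next section also extend to every alphabet: take $\tau=0$ and give all symbols the same transition matrix.

## 3. Learning from an oracle with erasures

In this section targets are rational PAs. As in Tzeng's algorithm, the learner knows $Q$, $\Sigma$ and $F$. It writes its queries symbol by symbol.

**Definition 3.1** *An* erasing oracle *for $U$ answers a query $x$ with $P_U(x)$, except that a fixed finite set of entries is always erased. A PA on $Q$* fits *the oracle if it agrees with every revealed entry, for all strings. The oracle* determines *$U$ if every PA that fits it is state-distribution equivalent to $U$.*

A single erased entry can be restored from the rest of its answer, after which Tzeng's algorithm applies unchanged. For nonsingular targets much more can be tolerated.

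**Theorem 3.2** *Suppose that all transition matrices of an $n$-state target are nonsingular and that at most $h$ answers contain erasures. Then a state-distribution equivalent PA can be found with at most $(h+1)(|\Sigma|n+1)$ queries, in time polynomial in $h$ and the bit length of the target.*

**Proof:** For $i=0,1,\dots$, run Tzeng's basis search from the root $x=0^{i(n+1)}$. That is, query $x$, and whenever the answer to a string $y$ is independent of the answers kept so far, keep it and query all strings $y\sigma$. Abandon the run if an erasure appears.

A run makes at most $|\Sigma|n+1$ queries, with lengths between $|x|$ and $|x|+n$. Different runs therefore query different strings, and at most $h$ runs are abandoned.

A completed run yields a subspace $L$ that contains $P_U(x)$ and is invariant under every $M(\sigma)$. It also yields the restriction of each $M(\sigma)$ to $L$. Since $M(x)$ is nonsingular, it maps $L$ onto $L$. We can thus compute $v\in L$ with $vM(x)=P_U(x)$, and nonsingularity gives $v=\rho$.

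By linear programming, find stochastic matrices that agree with the $M(\sigma)$ on $L$. The target shows that such matrices exist. Together with $\rho\in L$, they reproduce every state distribution. □

The next theorem shows that the rank condition cannot be relaxed even by one.

**Theorem 3.3** *Consider one-symbol targets with $n$ states and a transition matrix of rank $n-1$, and oracles that erase only two entries, both in the answer to $0^\tau$. Measure running time in the bit length of the target.*

*(a) If a deterministic polynomial-time algorithm always finds a fitting rational PA, then $\mathrm P=\mathrm{NP}$.*

*(b) Fix $\kappa>0$. Suppose that, whenever the oracle determines the target, a randomized polynomial-time algorithm estimates the accepting probability of $0^\tau$ within $1/2-\kappa$ with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$.*

**Proof:** Given a CNF formula $\varphi$, apply Theorem 2.4 to $B_\varphi$ and put $F=\{s_1\}$. Answer $0^\tau$ as in $T(B_\varphi)$, and answer every other query $0^t$ with $p_t$. This simulation has polynomial overhead and needs no satisfying assignment.

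If $\varphi$ is satisfiable, the simulation is an erasing oracle for a target of the stated kind. The bit length of that target is bounded by a fixed polynomial in $|\varphi|$. We stop the algorithm when it exceeds the corresponding time bound.

For (a), a fitting PA yields a satisfying assignment by Theorem 2.4(b) and Lemma 2.9. We accept $\varphi$ only if such an assignment is obtained and verified. This decides satisfiability in polynomial time.

For (b), take $\varepsilon<\min(\kappa,1/3)$, and suppose that $\varphi$ has exactly one satisfying assignment. Then $\xi$ is unique, so the oracle determines the target by Theorem 2.4(b). The accepting probability of $0^\tau$ is $\xi_1$, and $|\xi_1-b_1|\le\varepsilon$. Rounding a successful estimate therefore gives $b_1$.

Amplify by majority vote, repeat with each variable placed first, and verify the resulting assignment. We obtain a randomized polynomial-time algorithm that finds the satisfying assignment of any uniquely satisfiable formula. The existence of such an algorithm implies $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986). □

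Part (b) places no restriction on the form of a hypothesis. It applies to learners that use additional states, multiplicity automata, or any other representation whose accepting probabilities can be evaluated in polynomial time.

**Theorem 3.4** *Assume (H1). Consider one-symbol targets with $n$ states and a transition matrix of rank $n-1$, and oracles that erase only 29 entries, all in the answer to $0^\tau$. Let $b$ be the total bit length of the answers to $\lambda,0,\dots,0^n$. No algorithm always finds a fitting rational PA within a computable bound $\beta(n,b)$ on the number of steps. This holds even if arithmetic on rational numbers has unit cost.*²

**Proof:** Given a polynomial $H$ in 27 unknowns, construct the system $B$ of Theorem 2.7. Compute $n$ and $b$, and run the supposed algorithm for $\beta(n,b)$ steps, simulating the oracle as above. Accept if it outputs a rational PA consistent with $T(B)$.

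If $H$ has a rational zero, the simulated oracle belongs to an admissible target, so we accept. Otherwise no consistent rational PA exists, so we reject. This contradicts (H1). □

## 4. Conclusion

One incomplete state distribution can encode an arbitrary compact semialgebraic set over $\mathbb Q$ in the simplex, even when every other point of a one-symbol trajectory is known exactly. This identifies Tzeng's consistency problem as $\exists\mathbb R$-complete over the reals and equivalent to Hilbert's tenth problem over the rationals. It also limits his learning theorem. Unless $\mathrm P=\mathrm{NP}$, that theorem extends to one erased entry but not to two, and its extension to missing answers holds at rank $n$ but fails at rank $n-1$.

We have not settled the decidability of rational consistency with between 3 and 28 erased entries. All our results concern exact data, and we leave open the complexity of fitting a one-symbol transcript within a constant error.

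## Notes

1. Tzeng's hardness proof is unaffected by our results. On the 0/1 data that it produces, the problem is in NP: keeping one possible initial state, and one possible successor for each state and symbol, turns a consistent PA into a consistent deterministic automaton. For general data one could let a machine guess arbitrary rationals at unit cost, but the resulting class also contains Hilbert's tenth problem over $\mathbb Q$.
2. Tzeng's general definition of learning lets the time bound depend on the longest answer received so far. If answers are measured in bits, a learner can inflate that quantity by querying long strings. We therefore measure the answers to strings of length at most $n$, which include all those that his algorithm queries.
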